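# Categorical Q-Learning with Clipped Targets: Convergence and the Sharp Action-Gap Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Categorical Q-learning converges to a limit whose greedy policy is optimal, provided that the optimal policy is unique and no Bellman target ever leaves the support (Rowland et al., 2018). The second condition can fail even when the support contains every possible return. We extend the convergence theorem to arbitrary integrable rewards, replacing this condition by an explicit lower bound on the action gap. When the support contains the returns, we determine the required gap asymptotically, including its constant. With $K$ equally spaced atoms, support width $W$ and horizon $H=(1-\gamma)^{-1}$, it is $(1+o(1))\,W/(1+4\sqrt\pi\,KH^{-3/2})$ as $H\to\infty$ with $K\gg\sqrt H$. Thus, if also $K\ll H^{3/2}$, the algorithm can settle on a policy that loses almost the whole return range. About $\sqrt H$ spare atoms at each end, up to a logarithmic factor, restore convergence to the optimal policy.

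## 1 INTRODUCTION

Categorical distributional reinforcement learning estimates the law of the return by a distribution on fixed atoms $z_1<\dots<z_K$. It is the basis of the C51 algorithm (Bellemare et al., 2017). Each Bellman target is projected onto the atoms. Inside $[z_1,z_K]$ this projection preserves the mean. Mass outside the interval is clipped to the nearest endpoint.

Rowland et al. (2018) proved that the tabular algorithms with mixture updates converge. Their control result, Theorem 2 of that paper, assumes that every unprojected target is supported in $[z_1,z_K]$. The means then follow ordinary Q-learning exactly, and the proof relies on this. If the estimates give positive mass to every atom, the assumption says that
$$(1-\gamma)z_1\le r\le(1-\gamma)z_K\quad\text{for every reward } r. \tag{1}$$
This is much stronger than asking the support to contain the returns. If a unit reward can be collected only once, all returns lie in $[0,1]$, yet (1) requires $z_K\ge(1-\gamma)^{-1}$. For the Atari settings of C51, (1) requires $|r|\le0.1$, whereas the rewards range over $[-1,1]$.

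Later work has substantially strengthened the theory of policy evaluation. There are now minimax rates (Peng et al., 2024; Kaya and Hashemi, 2026) and a convergence proof for a preconditioned Kullback–Leibler update (Kastner et al., 2025). The results we know that relate categorical control to the optimal policy still exclude clipping (Lyle et al., 2019; Döring et al., 2025). Truncation is a recognised practical problem, and Chang et al. (2026) respond to it by learning the support.

In this paper we analyse the unmodified mixture algorithm when clipping does occur. The means no longer satisfy a closed recursion, because the amount clipped depends on the shape of the next-state distribution. We obtain three results.

1. For any grid and any integrable rewards, we bound the limiting errors of the estimated action values. If the action gap exceeds the resulting bound, the iterates converge almost surely to the categorical fixed point of the optimal policy (Theorem 1). The control theorem of Rowland et al. (2018) is a special case.
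2. When the support contains the returns, we find the asymptotically exact gap above which convergence to the optimal policy is guaranteed (Theorem 2).
3. Without a gap condition, the iterates may have no limit at all, for every discount factor and every $K\ge3$ (Theorem 3).

Section 2 fixes notation and Section 3 describes the algorithm. Section 4 develops the analysis and states the theorems. All proofs are in the appendix.

## 2 BACKGROUND

### 2.1 Markov decision processes

The state space is finite, and each state has a finite non-empty set of actions. A kernel $p(\mathrm dr,x'\mid x,a)$ gives the joint law of the reward and the next state. Rewards are integrable. The discount factor is $\gamma\in(0,1)$, and $H=(1-\gamma)^{-1}$.

We write $Q^*$ and $V^*$ for the optimal value functions. When the optimal policy $\pi^*$ is unique, the *action gap* is
$$\mathrm{gap}=\min_{x,\ a\ne\pi^*(x)}\big(V^*(x)-Q^*(x,a)\big)>0 .$$

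### 2.2 Returns

A *trajectory* is a process $(X_n,A_n,R_n)_{n\ge0}$ generated from some initial state-action pair by some policy, which may be randomised and history-dependent. Its returns are $G_n=\sum_{k\ge0}\gamma^kR_{n+k}$. Every trajectory from $(x,a)$ satisfies $\mathbb E G_0\le Q^*(x,a)$.

### 2.3 The projected Bellman operator

Let $\mathcal P$ be the set of probability distributions on $\{z_1,\dots,z_K\}$, and put
$$W=z_K-z_1,\qquad \Delta=\max_i(z_{i+1}-z_i).$$
Let $\mathrm{clip}(y)$ be the point of $[z_1,z_K]$ nearest to $y$. The projection $\Pi_{\mathcal C}\delta_y$ is the distribution with mean $\mathrm{clip}(y)$ on the two consecutive atoms surrounding $\mathrm{clip}(y)$. It extends to all distributions by integration.

Let $f_{r,\gamma}(z)=r+\gamma z$. For a family $(\nu_{x'})$ in $\mathcal P$ indexed by states, define
$$\mathcal B_{x,a}\big((\nu_{x'})\big)=\sum_{x'}\int\Pi_{\mathcal C}(f_{r,\gamma})_\#\nu_{x'}\;p(\mathrm dr,x'\mid x,a).$$
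For a deterministic stationary policy $\pi$, the choice $\nu_{x'}=\eta^{(x',\pi(x'))}$ gives $(\Pi_{\mathcal C}\mathcal T^\pi\eta)^{(x,a)}$. The Cramér distance $\ell_2$ is the $L^2$ distance between cumulative distribution functions, and $\bar\ell_2$ is its maximum over state-action pairs.

**Lemma 1** (Rowland et al., 2018, Proposition 2). *The operator $\Pi_{\mathcal C}\mathcal T^\pi$ is a $\sqrt\gamma$-contraction in $\bar\ell_2$ on $\mathcal P$-valued return distribution functions. It has a unique fixed point $\eta_{\mathcal C}^\pi$.*

This lemma does not exclude clipping. Its proof uses neither equal spacing nor a common action set.

## 3 CATEGORICAL Q-LEARNING

The algorithm maintains estimates $\eta_t^{(x,a)}\in\mathcal P$, with means $Q_t(x,a)$. Step $t$ is as follows.

> **Algorithm 1** (mixture update of Rowland et al., 2018).
> 1. Choose a pair $(x_t,a_t)$, a stepsize $\alpha_t(x_t,a_t)\in[0,1]$, and a deterministic policy $\pi_t$ that is greedy for $Q_t$.
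> 2. Sample $(r_t,x'_t)\sim p(\cdot\mid x_t,a_t)$.
> 3. Form the unprojected target $\widehat\eta_t=(f_{r_t,\gamma})_\#\eta_t^{(x'_t,\pi_t(x'_t))}$.
> 4. For each pair, set $\eta_{t+1}^{(x,a)}=(1-\alpha_t(x,a))\eta_t^{(x,a)}+\alpha_t(x,a)\Pi_{\mathcal C}\widehat\eta_t$, where $\alpha_t(x,a)=0$ unless $(x,a)=(x_t,a_t)$.

The past and the choices in step 1, including the breaking of ties, are measurable with respect to a $\sigma$-field $\mathcal F_t$. The law in step 2 is conditional on $\mathcal F_t$. Throughout, we assume the Robbins–Monro conditions: for some constant $C$ and every pair, almost surely
$$\sum_t\alpha_t(x,a)=\infty,\qquad\sum_t\alpha_t(x,a)^2\le C. \tag{2}$$

## 4 CONVERGENCE ANALYSIS

We first represent every limit point of the algorithm as the law of a rounded return (Section 4.1). We then bound the rounding error (Section 4.2) and the loss it causes at the top atom (Section 4.3). These estimates give convergence (Section 4.4), and we show that they are sharp (Section 4.5).

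### 4.1 Limit points

Once the greedy policy stops changing, the distributions converge.

**Lemma 2.** *Let $\pi$ be a deterministic stationary policy.*

*(i) Almost surely, if $\pi_t=\pi$ for all large $t$, then $\eta_t\to\eta^\pi_{\mathcal C}$.*

*(ii) Suppose that $\pi$ is the only greedy policy for $\eta^\pi_{\mathcal C}$. For every $\kappa>0$ there is $\delta>0$ such that, if $\bar\ell_2(\eta_0,\eta_{\mathcal C}^\pi)\le\delta$ and $C\le\delta$, then $\eta_t\to\eta^\pi_{\mathcal C}$ with probability at least $1-\kappa$.*

For general runs, we read the projection as clipping followed by unbiased random rounding. This reading is known (Bellemare et al., 2023), and Bourigault et al. (2026) use it to couple projected and true returns in policy evaluation.

**Definition 1.** Grid-valued random variables $(Z_n)_{n\ge0}$ are *rounded returns* of a trajectory if, for every $n$, the conditional law of $Z_n$ given the whole trajectory and $(Z_k)_{k>n}$ is $\Pi_{\mathcal C}\delta_{R_n+\gamma Z_{n+1}}$.

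**Proposition 1.** *(i) For almost every run, the following holds with $\underline V(x)=\max_a\liminf_tQ_t(x,a)$. For every pair $(x,a)$ and every limit point $\nu$ of $\eta_t^{(x,a)}$, there is a trajectory from $(x,a)$ with rounded returns such that*
$$Z_0\sim\nu,\qquad\mathbb E[Z_1\mid X_1]\ge\underline V(X_1).$$

*(ii) A trajectory that follows a deterministic stationary policy $\pi$ after its first action has rounded returns such that, given the history up to $(X_n,A_n)$, the law of $Z_n$ is $(\eta_{\mathcal C}^\pi)^{(X_n,A_n)}$.*

In part (i) the run is held fixed, and the trajectory lives on an auxiliary probability space.

### 4.2 Rounding error

Fix two *margins* $m_-,m_+\ge0$. We sometimes assume the following condition.

> **(M)** Every trajectory has $G_0\in[z_1+m_-,\,z_K-m_+]$ almost surely.

By conditioning on the history, (M) implies the same inclusion for every $G_n$. In general, we measure the failure of (M) by
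$$\omega_-=\sup\mathbb E\,\Omega,\quad\text{where }\ \Omega=\sup_{n\ge0}\gamma^n(z_1+m_--G_n)_+,\qquad\omega_+=\sup\mathbb E\,(G_0-z_K+m_+)_+ .$$
The outer suprema are over all trajectories. Both are finite, since rewards are integrable, and both vanish under (M).

The scale of the accumulated rounding error is
$$\sigma=\frac{\Delta}{2\sqrt{1-\gamma^2}} .$$
Given rounded returns, write
$$D_n=Z_n-G_n,\qquad\xi_n=Z_n-\mathrm{clip}(R_n+\gamma Z_{n+1}),\qquad F=\sup_{n\ge0}\Big(\sum_{k=1}^n\gamma^k\xi_k-m_-\gamma^n\Big).$$
Let $\mathbb E_{\rm tr}$ denote conditional expectation given the whole trajectory. Given the trajectory and $(Z_k)_{k>n}$, the variable $\xi_n$ is centred and lies in an interval of length at most $\Delta$.

**Lemma 3.** *Almost surely, $\gamma D_1\le F+\Omega$ and $D_0\le\xi_0+F+\Omega$. Under (M), also $\mathbb E_{\rm tr}D_n^2\le\sigma^2$ for all $n$.*

For $v>0$, let $N_v$ be a centred Gaussian of variance $v^2$ conditioned to exceed $-m_-$. With $\varphi$ and $\Phi$ the standard normal density and distribution function, put
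$$\beta(v)=\mathbb EN_v=\frac{v\varphi(m_-/v)}{\Phi(m_-/v)},\qquad u(v)=\mathbb E(N_v-m_+)_+=\frac{v\varphi(m_+/v)-m_+\Phi(-m_+/v)}{\Phi(m_-/v)} .$$

**Proposition 2.** *For every $c>1$ there is an integer $L\ge1$, depending only on $c$, such that for every non-decreasing convex Lipschitz function $\psi$,*
$$\mathbb E_{\rm tr}\,\psi(F)\le\mathbb E\,\psi\big(N_{c\sigma}+3(L-1)\Delta\big).$$
*For $c=\sqrt{\pi/2}$ one may take $L=1$.*

The truncated Gaussian is familiar as the stationary law of a reflected Ornstein–Uhlenbeck process (Ward and Glynn, 2003). Here the bottom atom supplies the reflection. Pinelis (2006) gives related Gaussian comparisons for bounded martingales, for a smaller class of test functions. The factor $\sqrt{\pi/2}$ is the classical constant for comparing random signs with Gaussians.

### 4.3 Loss at the top atom

One backup loses the amount $O=(R_0+\gamma Z_1-z_K)_+$ at the top atom. The next result shows that, on average along a path, at most half of the one-step bound on this loss can be incurred. The factor $1/2$ is needed for the exact threshold.

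Assume (M). Let $G^{\max}(x)$ be the least almost sure upper bound on $G_0$ over all trajectories from state $x$, and let $\rho(x)=z_K-G^{\max}(x)\ge m_+$. For $c$ and $L$ as in Proposition 2, define
$$U(y)=\mathbb E\big(N_{c\sigma}+3(L-1)\Delta-y\big)_+,\qquad\bar u=U(m_+),\qquad\Psi(x)=\big(U(\rho(x))-\bar u/2\big)_+\in[0,\bar u/2].$$

**Proposition 3.** *Under (M),*
$$\mathbb E_{\rm tr}O\le\bar O:=\frac{\bar u}2+\Psi(X_0)-\Psi(X_1),\qquad\mathbb E_{\rm tr}O\le U\big(\gamma(G^{\max}(X_1)-G_1)\big).$$

### 4.4 Convergence of categorical Q-learning

**Theorem 1.** *Run Algorithm 1 from any initial estimate, with stepsizes satisfying (2). Let $s=\sqrt{\pi/2}\,\sigma$, and define $b_{\rm over}$ and $b_{\rm under}$ in any of the following ways.*

*(a) With no further assumption, and any $m_\pm\ge0$:*
$$b_{\rm over}=\beta(s)+\omega_-,\qquad b_{\rm under}=H\big(u(s)+\omega_-+\omega_+\big).$$

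*(b) Under (M):*
$$b_{\rm over}=\beta(s),\qquad b_{\rm under}=\tfrac12(H+1)\,u(s).$$

*(c) If, for all $t$, the $\mathcal F_t$-conditional expectations of $\int(z_1-y)_+\widehat\eta_t(\mathrm dy)$ and $\int(y-z_K)_+\widehat\eta_t(\mathrm dy)$ are at most $e_-$ and $e_+$ respectively:*
$$b_{\rm over}=He_-,\qquad b_{\rm under}=He_+ .$$

*Then almost surely, for every pair,*
$$Q^*(x,a)-b_{\rm under}\le\liminf_tQ_t(x,a)\le\limsup_tQ_t(x,a)\le Q^*(x,a)+b_{\rm over}. \tag{3}$$
*Every action $a$ that is greedy at $x$ infinitely often satisfies $V^*(x)-Q^*(x,a)\le b_{\rm over}+b_{\rm under}$.*

*If the optimal policy is unique and $\mathrm{gap}>b_{\rm over}+b_{\rm under}$, then $\bar\ell_2(\eta_t,\eta_{\mathcal C}^{\pi^*})\to0$ almost surely, and $\pi^*$ is the only greedy policy for the limit.*

Part (c) is an elementary perturbation bound, and its case $e_\pm=0$ is Theorem 2 of Rowland et al. (2018). The substance is in parts (a) and (b). Their hypotheses concern only the true returns, and individual targets may overshoot the support by a large amount.

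**Corollary 1.** *Suppose that the optimal policy is unique and (M) holds with $m_-=m_+=m$, where*
$$m^2\ge2s^2\log(2Hs/\mathrm{gap}).$$
*Then $\eta_t\to\eta_{\mathcal C}^{\pi^*}$ almost surely, and the greedy policy of the limit is $\pi^*$.*

Since $s\le\Delta\sqrt{\pi H/8}$, this asks for $O\big(\sqrt{H\log(2+H^{3/2}\Delta/\mathrm{gap})}\big)$ spare atoms at each end. In the single-reward example of the introduction, condition (1) asks for $(H-1)/\Delta$ spare atoms.

### 4.5 Sharpness

Take equally spaced atoms. Fix $\mu_-,\mu_+\ge0$ and set $m_\pm=\mu_\pm\sigma$. Call an MDP with a unique optimal policy *bad* if some instance of Algorithm 1 satisfying (2) fails, with positive probability, to converge to a limit whose only greedy policy is $\pi^*$. Let $g^*$ be the supremum of the action gaps of bad MDPs satisfying (M).

**Theorem 2.** *As $H\to\infty$ and $K/\sqrt H\to\infty$,*
$$g^*=(1+o(1))\Big(\frac1W+\frac1\Gamma\Big)^{-1},\qquad\Gamma=\frac{Hu(\sigma)}2=\frac{H\sigma}2\cdot\frac{\varphi(\mu_+)-\mu_+\Phi(-\mu_+)}{\Phi(\mu_-)} .$$
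*In particular, for $\mu_\pm=0$,*
$$g^*=(1+o(1))\,\frac{W}{1+4\sqrt\pi\,KH^{-3/2}} .$$
*The lower bound is attained by MDPs with four states. In these, from an open set of initial estimates and for small enough $C$, the iterates converge with probability arbitrarily close to one to a limit whose greedy policy is suboptimal.*

Finally, a condition on the gap is needed even for the existence of a limit.

**Theorem 3.** *For every $\gamma\in(0,1)$ and every equally spaced grid with $K\ge3$, there is a three-state MDP with a unique optimal policy and all returns in $[z_1,z_K]$ with the following property. Under a deterministic update schedule satisfying (2), with ties broken in a fixed order, $(\eta_t)$ almost surely fails to converge, whatever the initial estimate.*

## 5 DISCUSSION

The two ends of the support act differently. Under (M), clipping at the bottom raises an estimate by at most $O(\sigma)$ in total. Clipping at the top can remove an amount of order $\sigma$ at every second step of an optimal path. The greedy maximisation can keep supplying that path with distributions that have not yet been clipped at the top. The losses then add up to order $H\sigma$, although by Lemma 3 each fixed policy is evaluated with error at most $\sigma$.

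### 5.1 Choosing the support

Fitting the support exactly to the return range is unsafe in the worst case. For $\sqrt H\ll K\ll H^{3/2}$, Theorem 2 gives $g^*=(1-o(1))W$. The learned policy can then have value near $z_1$ in a state whose optimal value is near $z_K$. A margin equal to a fixed multiple of $\sigma$ changes only the constant in $\Gamma$. The additional logarithmic factor in Corollary 1 removes the failure.

### 5.2 Scope

Our results concern tabular mixture updates, and do not cover the Kullback–Leibler gradient update. Convergence of the distributions still assumes a unique optimal policy, although the bounds (3) do not. We do not claim that the dependence on $\omega_\pm$ in Theorem 1(a) is optimal.

## 6 CONCLUSION

The convergence theorem for categorical Q-learning extends to clipped targets and unbounded rewards, under an explicit condition on the action gap. When the support contains the returns, the necessary size of the gap is determined to first order by a truncated Gaussian. The exact threshold for $K=O(\sqrt H)$ remains open.

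## References

- M. G. Bellemare, W. Dabney and R. Munos. A distributional perspective on reinforcement learning. *ICML*, 2017.
- M. G. Bellemare, W. Dabney and M. Rowland. *Distributional Reinforcement Learning*. MIT Press, 2023.
- P. Bourigault, X. Ji, M. Zimmer, R. Tutunov and H. Bou-Ammar. Tail-influence sampling for CVaR policy evaluation. arXiv:2609.38096, 2026.
- J.-Y. Chang, T. Osa and T. Harada. Learning the supports for categorical critic in reinforcement learning. arXiv:2607.01880, 2026.
- L. Döring, B. Wille, M. Birr, M. Bîrsan and M. Slowik. ADDQ: Adaptive distributional double Q-learning. arXiv:2506.19478, 2025.
- T. Kastner, M. Rowland, Y. Tang, M. A. Erdogdu and A.-M. Farahmand. Categorical distributional reinforcement learning with Kullback–Leibler divergence: Convergence and asymptotics. *ICML*, 2025.
- E. C. Kaya and A. Hashemi. A sharp finite-iteration theory for asynchronous categorical distributional temporal-difference learning. arXiv:2605.06866, 2026.
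- C. Lyle, M. G. Bellemare and P. S. Castro. A comparative analysis of expected and distributional reinforcement learning. *AAAI*, 2019.
- Y. Peng, L. Zhang and Z. Zhang. Statistical efficiency of distributional temporal difference learning. *NeurIPS*, 2024.
- I. Pinelis. On normal domination of (super)martingales. *Electronic Journal of Probability*, 11:1049–1070, 2006.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.
- M. Rowland, M. G. Bellemare, W. Dabney, R. Munos and Y. W. Teh. An analysis of categorical distributional reinforcement learning. *AISTATS*, 2018.
- J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16, 1994.
- A. R. Ward and P. W. Glynn. Properties of the reflected Ornstein–Uhlenbeck process. *Queueing Systems*, 44, 2003.

# Appendix

## A Supporting results

Let $\tau_t=\Pi_{\mathcal C}\mathcal T^{\pi_t}\eta_t$, and let $\|\cdot\|$ be the Cramér norm on signed measures of mass zero on the grid. The first lemma separates out the sampling noise, as in Tsitsiklis (1994). We fix a state-action pair and omit it from the notation.

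**Lemma 4.** *There is a process $(w_t)$ with $w_0=0$, $w_t\to0$ almost surely, and $\mathbb E\sup_t\|w_t\|^2\le16CW$, such that $\bar\eta_t=\eta_t-w_t$ satisfies*
$$\bar\eta_{t+1}=(1-\alpha_t)\bar\eta_t+\alpha_t\tau_t. \tag{4}$$
*Almost surely, simultaneously for all convex Lipschitz functions $\psi$ on the signed measures of mass one on the grid,*
$$\limsup_t\psi(\eta_t)\le\limsup_{t:\,\alpha_t>0}\psi(\tau_t). \tag{5}$$

*Proof.* Put
$$w_{t+1}=(1-\alpha_t)w_t+\alpha_t(\Pi_{\mathcal C}\widehat\eta_t-\tau_t),\qquad M_t=\sum_{j<t}\alpha_j(\Pi_{\mathcal C}\widehat\eta_j-\tau_j).$$
Then (4) holds. Two elements of $\mathcal P$ are at distance at most $\sqrt W$, so $(M_t)$ is a martingale with $\mathbb E\|M_t\|^2\le CW$. It converges almost surely to some $M_\infty$. Moreover,
$$M_{t+1}-w_{t+1}=(1-\alpha_t)(M_t-w_t)+\alpha_tM_t .$$
Thus $M_t-w_t$ is a convex combination of $M_0,\dots,M_t$. Because $\sum_t\alpha_t=\infty$, the weight on any fixed initial segment tends to zero, so $M_t-w_t\to M_\infty$. Hence $w_t\to0$ and $\sup_t\|w_t\|\le2\sup_t\|M_t\|$. Doob's inequality gives the moment bound.

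By convexity, $\psi(\bar\eta_{t+1})\le(1-\alpha_t)\psi(\bar\eta_t)+\alpha_t\psi(\tau_t)$. The same averaging argument gives (5) on the event that $w_t\to0$ and $\sum_t\alpha_t=\infty$. This event does not depend on $\psi$. ∎

From now on, $\zeta$ denotes a standard normal variable.

**Lemma 5.** *For every $c>1$ there is $L$ with the following property. If $S$ is a sum of $L$ martingale differences, each conditionally confined to an interval of length at most one, then $\mathbb E\psi(S)\le\mathbb E\psi(c\sqrt L\,\zeta/2)$ for every convex Lipschitz $\psi$. For $c=\sqrt{\pi/2}$ one may take $L=1$.*

*Proof.* Both variables are centred, and $-S$ also satisfies the hypothesis. It therefore suffices to treat $\psi=(\cdot-y)_+$ with $y\ge0$.

First let $L=1$. Then $S\in[-q,1-q]$ for some $q\in[0,1]$, and convexity gives
$$\mathbb E(S-y)_+\le q(1-q-y)_+\le\tfrac14(1-y)_+^2 .$$
Put $v=\sqrt{\pi/8}$ and $f(y)=\mathbb E(v\zeta-y)_+-(1-y)^2/4$ on $[0,1]$. We have $f(0)=f'(0)=0$ and $f(1)>0$. The second derivative $\varphi(y/v)/v-1/2$ is positive at zero and decreasing. So $f'$ changes sign at most once, from positive to negative, and $f\ge0$. This proves the second claim.

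Now fix $c>1$ and let $T=2S/\sqrt L$. The Azuma–Hoeffding inequality gives $\mathbb P(T>y)\le e^{-y^2/2}$. This is at most $\mathbb P(c\zeta>y)$ for all $y\ge y_0$, where $y_0$ depends only on $c$. Integration gives $\mathbb E(T-y)_+\le\mathbb E(c\zeta-y)_+$ for $y\ge y_0$.

For $y\in[0,y_0]$ we use Lindeberg's replacement method. For $\theta>0$, the function $g(t)=\theta\log(1+e^{(t-y)/\theta})$ is convex, exceeds $(t-y)_+$ by at most $\theta$, and has $|g'''|\le\theta^{-2}$. Put $g_k(t)=\mathbb Eg(t+\zeta\sqrt{1-k/L})$, and let $T_k$ be the partial sums of $T$. The increments of $T$ have size at most $2/\sqrt L$ and conditional variance at most $1/L$. Since $g_k''\ge0$, Taylor's theorem gives
$$\mathbb Eg_k(T_k)\le\mathbb E\Big[g_k(T_{k-1})+\frac{g_k''(T_{k-1})}{2L}\Big]+O(\theta^{-2}L^{-3/2})=\mathbb Eg_{k-1}(T_{k-1})+O(\theta^{-2}L^{-3/2}),$$
with absolute constants. Summing over $k$,
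$$\mathbb E(T-y)_+\le\mathbb E(\zeta-y)_++\theta+O(\theta^{-2}L^{-1/2}).$$
The difference $\mathbb E(c\zeta-y)_+-\mathbb E(\zeta-y)_+$ has a positive minimum on $[0,y_0]$. Taking $\theta$ small and then $L$ large completes the proof. ∎

## B Proofs of results in Section 4

### B.1 Proof of Lemma 2

(i) Let $e=\limsup_t\bar\ell_2(\eta_t,\eta_{\mathcal C}^\pi)<\infty$. At each pair, apply (5) to the distance from the corresponding component of $\eta^\pi_{\mathcal C}$. Lemma 1 then gives $e\le\sqrt\gamma\,e$, so $e=0$.

(ii) Choose $r>0$ so that $\pi$ is the only greedy policy on the closed ball of radius $r$ about $\eta^\pi_{\mathcal C}$. For small $C$, Lemma 4 shows that, with probability at least $1-\kappa$, we have $\|w_t\|\le(1-\sqrt\gamma)r$ at all pairs and times. Work on this event, with $\delta\le\sqrt\gamma\,r$.

If $\bar\eta_t$ is within $\sqrt\gamma\,r$ of $\eta^\pi_{\mathcal C}$, then $\eta_t$ is within $r$, so $\pi_t=\pi$. By Lemma 1, $\tau_t$ is then within $\sqrt\gamma\,r$, and by (4) so is $\bar\eta_{t+1}$. Induction gives $\pi_t=\pi$ for all $t$, and (i) applies. ∎

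### B.2 Proof of Proposition 1

Fix a run on which (5) holds at every pair. Let $\mathcal K(x,a)$ be the convex hull of the limit points of $\eta_t^{(x,a)}$. Let $\mathcal V(x)$ be the convex hull of the limit points of $\eta_t^{(x,\pi_t(x))}$. These sets are compact, and every member of $\mathcal V(x)$ has mean at least $\underline V(x)$. We claim that
$$\mathcal V(x)\subseteq\operatorname{conv}\bigcup_a\mathcal K(x,a),\qquad\mathcal K(x,a)\subseteq\mathcal B_{x,a}\Big(\prod_{x'}\mathcal V(x')\Big). \tag{6}$$
The first inclusion follows by passing to a subsequence on which $\pi_t(x)$ is constant. For the second, the set on the right is compact and convex, and the distance from $\tau_t^{(x,a)}$ to it tends to zero. Apply (5) to this distance function.

We now attach a law $\nu_h\in\mathcal K(x_n,a_n)$ to each finite state-action history $h=(x_0,a_0,\dots,x_n,a_n)$ starting at $(x,a)$. The one-pair history receives $\nu$. Given $\nu_h$, use (6) to write
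$$\nu_h=\mathcal B_{x_n,a_n}\big((\nu_{h,x'})\big),\qquad\nu_{h,x'}=\sum_{a'}\lambda(a'\mid h,x')\,\nu_{h,x',a'}\in\mathcal V(x'),$$
where $\lambda(\cdot\mid h,x')$ is a probability vector and $\nu_{h,x',a'}\in\mathcal K(x',a')$. The weights $\lambda$ define a history-dependent policy.

Run this policy up to $(X_N,A_N)$ and draw $Z_N$ from the law attached to the resulting history. For $n=N-1,\dots,0$, draw $Z_n\sim\Pi_{\mathcal C}\delta_{R_n+\gamma Z_{n+1}}$ with fresh randomness. Backward induction shows that, given the history up to $(X_n,A_n)$, including earlier rewards, $Z_n$ has the law attached to that history. The joint laws for different $N$ are therefore consistent, and Kolmogorov's theorem gives an infinite process.

The conditional law required in Definition 1 holds at each finite depth, and hence in the limit by martingale convergence. Finally, given $X_1=x'$, the law of $Z_1$ lies in $\mathcal V(x')$. This proves (i).

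For (ii), use the same construction with the policy $\pi$ and $\nu_h=(\eta^\pi_{\mathcal C})^{(x_n,a_n)}$. ∎

### B.3 Proof of Lemma 3

Put $Y_n=\max(\gamma D_{n+1},z_1-G_n)$ and $S_n=\sum_{k=1}^n\gamma^k\xi_k$. Since $\mathrm{clip}(y)\le\max(y,z_1)$, we have $D_n\le\xi_n+Y_n$. Thus
$$Y_n\le\max(z_1-G_n,\ \gamma\xi_{n+1}+\gamma Y_{n+1}),$$
which is a discounted form of Lindley's recursion. Iterating gives
$$Y_0\le\max\Big\{\max_{n<N}\big(S_n+\gamma^n(z_1-G_n)\big),\ S_N+\gamma^NY_N\Big\}.$$
Almost surely $\gamma^NG_N\to0$, since it is the tail of an absolutely convergent series. So $S_N+\gamma^NY_N$ and $S_N+\gamma^N(z_1-G_N)$ have the same limit, and
$$Y_0\le\sup_n\big(S_n+\gamma^n(z_1-G_n)\big)\le F+\Omega .$$
Both pathwise bounds follow.

Under (M), $G_n\in[z_1,z_K]$, so $|\mathrm{clip}(R_n+\gamma Z_{n+1})-G_n|\le\gamma|D_{n+1}|$. The variable $\xi_n$ is conditionally centred with variance at most $\Delta^2/4$. Hence
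$$\mathbb E_{\rm tr}D_n^2\le\gamma^2\,\mathbb E_{\rm tr}D_{n+1}^2+\Delta^2/4 .$$
Iterating, and using $|D_n|\le W$, gives the bound $\sigma^2$. ∎

### B.4 Proof of Proposition 2

Take $L$ from Lemma 5 and condition on the trajectory. For $i\ge1$, let $\Xi_i=\sum_{k=iL}^{(i+1)L-1}\gamma^k\xi_k$. Given $n\ge0$, put $j=\lceil n/L\rceil$. The sums $S_n$ and $\Xi_1+\dots+\Xi_j$ differ by at most $3(L-1)$ terms, each of size at most $\Delta$. Also $\gamma^n\ge\gamma^{jL}$. Therefore
$$F\le3(L-1)\Delta+\sup_{j\ge0}\Big(\sum_{i=1}^j\Xi_i-m_-\gamma^{jL}\Big).$$

Restrict the supremum to $j\le J$ and apply $\psi$ to the right side. The result is convex and Lipschitz in each $\Xi_i$. Given $(Z_k)_{k\ge(i+1)L}$, the later blocks are fixed, and $\Xi_i/(\gamma^{iL}\Delta)$ satisfies the hypothesis of Lemma 5 when its terms are read in decreasing order of $k$. We may thus replace $\Xi_1,\dots,\Xi_J$, in this order, by independent centred Gaussians without decreasing the expectation. Their variances are
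$$\tfrac14c^2L\gamma^{2iL}\Delta^2\le c^2\sigma^2\big(\gamma^{2(i-1)L}-\gamma^{2iL}\big).$$
By Jensen's inequality we may increase the variances to the values on the right. The partial sums then have the joint law of $c\sigma B_{1-\gamma^{2jL}}$, where $B$ is a standard Brownian motion. Letting $J\to\infty$ by monotone convergence gives
$$\mathbb E_{\rm tr}\psi(F)\le\mathbb E\psi\big(3(L-1)\Delta+c\sigma B^*\big),\qquad B^*=\sup_{0\le t\le1}\big(B_t-\mu\sqrt{1-t}\big),\quad\mu=\frac{m_-}{c\sigma}.$$

It remains to find the law of $B^*$. For $y>-\mu$, let $T$ be the first time in $[0,1]$ at which $B_t=y+\mu\sqrt{1-t}$, or $\infty$ if there is none. The event $\{B_1>y\}$ is contained in $\{T<1\}$. On $\{T<1\}$, the strong Markov property gives it conditional probability $\Phi(\mu)$. Since $\mathbb P(T=1)=0$,
$$\mathbb P(B^*\ge y)=\mathbb P(T<1)=\Phi(-y)/\Phi(\mu).$$
Thus $c\sigma B^*$ has the law of $N_{c\sigma}$. ∎

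### B.5 Proof of Proposition 3

Almost surely,
$$R_0+\gamma G^{\max}(X_1)\le G^{\max}(X_0). \tag{7}$$
Otherwise we could continue from $X_1$ with a policy whose return is close to $G^{\max}(X_1)$ with positive probability, and exceed $G^{\max}(X_0)$.

Write $\rho=\rho(X_0)$ and $\rho'=\rho(X_1)$. Under (M) we have $\Omega=0$, so (7) and Lemma 3 give
$$O\le\big(F-\rho-\gamma(G^{\max}(X_1)-G_1)\big)_+ .$$
Since $\rho\ge0$, Proposition 2 now yields the second inequality of the statement. Using (7) with $Z_1\le z_K$ also gives $O\le(\gamma\rho'-\rho)_+$. Hence
$$O\le\min\{(F-\rho)_+,\ (\rho'-\rho)_+\}. \tag{8}$$

If $\rho'\le\rho$, then $O=0\le\bar O$. If $\Psi(X_1)=0$, then $\mathbb E_{\rm tr}O\le U(\rho)\le\bar u/2+\Psi(X_0)=\bar O$.

In the remaining case, $\rho<\rho'$ and $\bar u/2<U(\rho')\le U(\rho)\le\bar u$. Bounding a minimum by an average, (8) implies $O\le\frac12(F-2\rho+\rho')_+$.

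The function $U$ is log-concave. Indeed, it is the integral over $t$ of $(t-y)_+$ times a log-concave density, and marginals of log-concave functions are log-concave (Prékopa, 1973). With $q=U(\rho)/U(\rho')\in[1,2]$, we obtain
$$\mathbb E_{\rm tr}O\le\tfrac12U(2\rho-\rho')\le\tfrac q2\,U(\rho)\le\Big(\frac32-\frac1q\Big)U(\rho)\le\frac{\bar u}2+U(\rho)-U(\rho')=\bar O .$$
The third inequality is equivalent to $(q-1)(q-2)\le0$. ∎

### B.6 Proof of Theorem 1 and Corollary 1

Fix a run for which Proposition 1(i), Lemma 2(i) and (5) hold.

*Upper bound in (a) and (b).* Apply Proposition 1 to a limit point with mean $\limsup_tQ_t(x,a)$. By Lemma 3 and Proposition 2 with $L=1$,
$$\limsup_tQ_t(x,a)=\mathbb EG_0+\mathbb ED_0\le Q^*(x,a)+\beta(s)+\omega_- .$$

*A recursion for the lower bounds.* Put $d(x)=V^*(x)-\underline V(x)$. Apply Proposition 1 to a limit point with mean $\liminf_tQ_t(x,a)$, and let
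$$d_1=V^*(X_1)-\mathbb E[Z_1\mid X_1]\le d(X_1).$$
We have $\mathbb EZ_0\ge\mathbb E[R_0+\gamma Z_1-O]$ and $Q^*(x,a)=\mathbb E[R_0+\gamma V^*(X_1)]$. Therefore
$$Q^*(x,a)-\liminf_tQ_t(x,a)\le\mathbb E[\gamma d_1+O]. \tag{9}$$
When $a$ is optimal at $x$, the left side is at least $d(x)$.

*Lower bound in (a).* By Lemma 3,
$$O=(G_0-z_K+\gamma D_1)_+\le(F-m_+)_++\Omega+(G_0-z_K+m_+)_+ .$$
So $\mathbb EO\le u(s)+\omega_-+\omega_+=b_{\rm under}/H$. Using (9) at optimal actions gives $\max_xd(x)\le b_{\rm under}$. Using it again at an arbitrary pair gives (3).

*Lower bound in (b).* Apply Proposition 3 with $c=\sqrt{\pi/2}$ and $L=1$, so that $\bar u=u(s)$. Let $A=\max_x(d(x)-\Psi(x))$. Since $\Psi\ge0$, the right side of (9) is at most
$$\mathbb E\big[\gamma A+\gamma\Psi(X_1)+\bar O\big]\le\gamma A+\bar u/2+\Psi(x).$$
Taking optimal actions gives $A\le H\bar u/2$. At an arbitrary pair, the bound is then at most $H\bar u/2+\Psi(x)\le(H+1)\bar u/2$.

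*Part (c).* Whenever $\alpha_t(x,a)>0$, the mean of $\tau_t^{(x,a)}$ minus the ordinary Bellman optimality backup of $Q_t$ at $(x,a)$ lies in $[-e_+,e_-]$. Let
$$E_\pm=\max_{x,a}\limsup_t\,\pm\big(Q_t(x,a)-Q^*(x,a)\big).$$
Applying (5) to plus and minus the mean gives $E_+\le\gamma E_++e_-$ and $E_-\le\gamma E_-+e_+$. This is (3).

*Conclusion.* If $a$ is greedy at $x$ infinitely often, then
$$Q^*(x,a)+b_{\rm over}\ge\limsup_tQ_t(x,a)\ge\underline V(x)=V^*(x)-d(x). \tag{10}$$
By (3), $d(x)\le b_{\rm under}$, which gives the claim about greedy actions.

If $\mathrm{gap}>b_{\rm over}+\max_xd(x)$, every suboptimal action has $\limsup_tQ_t(x,a)<\underline V(x)$. Then $\pi_t=\pi^*$ eventually, Lemma 2(i) gives convergence, and $\pi^*$ is the only greedy policy for the limit. This proves Theorem 1.

For the corollary, $\beta(s)$ and $u(s)$ are each at most $2s\varphi(m/s)$. In part (b), therefore,
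$$b_{\rm over}+b_{\rm under}\le(H+3)s\varphi(m/s)<2Hs\,e^{-m^2/(2s^2)}\le\mathrm{gap}.\qquad∎$$

### B.7 Proof of Theorem 2

Put $g_0=W\Gamma/(W+\Gamma)$ and $u=u(\sigma)$. The ratio $u/\sigma$ is a positive constant depending only on $\mu_\pm$. We have $\sigma\sim\Delta\sqrt{H/8}$, so $\Delta=o(\sigma)$ and $\sigma=o(W)$. For $\mu_\pm=0$ we get $\Gamma\sim\Delta H^{3/2}/(4\sqrt\pi)$, so the second formula of the theorem follows from the first.

**Upper bound.** A bad MDP has a suboptimal action, by Lemma 2(i), so its gap is at most $W$. If $W\le\sigma\sqrt H$, then $W=o(\Gamma)$ and $W=(1+o(1))g_0$, which suffices. We may therefore assume $W>\sigma\sqrt H$. Put $\lambda=\sigma H^{1/4}$, so that $\lambda=o(g_0)$.

Fix $c>1$ and the corresponding $L$, and use the notation of Sections 4.3 and B.6. Let $J=G^{\max}(X_1)-G_1\in[0,W]$. Since $G^{\max}\ge V^*$, Lemma 3 gives $\mathbb E[J\mid X_1]\ge d_1-\sigma$. From $\mathbf 1\{J\le\lambda\}\le1+(\lambda-J)/W$ we get
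$$\mathbb P(J\le\lambda\mid X_1)\le1+\frac{\lambda+\sigma-d_1}W .$$
Proposition 3 gives $\mathbb E_{\rm tr}O\le\bar O\,\mathbf 1\{J\le\lambda\}+U(\gamma\lambda)$. Substituting into (9) at an optimal action,
$$d(x)\le\mathbb E\Big[\gamma d_1+\bar O\Big(1+\frac{\lambda+\sigma-d_1}W\Big)\Big]+U(\gamma\lambda). \tag{11}$$
For large $H$ we have $0\le\bar O\le\bar u\le\gamma W$, so the integrand is non-decreasing in $d_1$. Define
$$\bar\Gamma=\frac{H\bar u}2,\qquad\theta=\frac W{W+\bar\Gamma},\qquad A=\max_x\big(d(x)-\theta\Psi(x)\big),$$
and note that $\theta\bar\Gamma=(1-\theta)W$.

Suppose that $A>\theta\bar\Gamma+\lambda+\sigma$. Replace $d_1$ in (11) by its upper bound $A+\theta\Psi(X_1)$. The factor multiplying $\bar O$ is then at most $\theta$, so
$$d(x)\le\gamma A+\theta\,\mathbb E[\gamma\Psi(X_1)+\bar O]+U(\gamma\lambda)\le\gamma A+\theta\bar u/2+\theta\Psi(x)+U(\gamma\lambda).$$
This gives $A\le\theta\bar\Gamma+HU(\gamma\lambda)$. Whether or not the supposition holds, we conclude that
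$$\max_xd(x)\le\theta\bar\Gamma+\lambda+\sigma+HU(\gamma\lambda)+\bar u/2=\theta\bar\Gamma+o(g_0).$$
Here $HU(\gamma\lambda)=o(\sigma)$ by the Gaussian tail bound, and the error terms do not depend on the MDP or the run.

Since $\beta(s)=O(\sigma)$, the argument following (10) gives $g^*\le\theta\bar\Gamma+o(g_0)$. Finally, $\theta\bar\Gamma\le\max(1,\bar u/u)\,g_0$ and $\bar u=u(c\sigma)+O(L\Delta)$. The ratio $u(c\sigma)/u(\sigma)$ depends only on $c$ and $\mu_\pm$, and tends to one as $c\downarrow1$. Hence $\limsup g^*/g_0\le1$.

**Lower bound.** By an affine change of rewards and atoms, take the grid to be $\{0,1,\dots,W\}$. Fix $\kappa\in(0,1)$ and now put
$$\lambda=\sqrt{\sigma W},\qquad P=W-2\lambda,\qquad\varepsilon=(1-\kappa)\frac{\Gamma}{W+\Gamma}.$$
Then $\sigma\ll\lambda\ll W$.

*The MDP.* There are four states $x,y,o_0,o_1$, to which we assign the levels
$$h(x)=W-m_+,\qquad h(y)=W-\lambda,\qquad h(o_0)=m_-,\qquad h(o_1)=m_-+\tfrac12 .$$
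State $y$ has two actions: *stay* leads to $x$, and *quit* leads to $o_0$. The other states have one action each, with transitions $x\to y$, $o_0\to o_1$ and $o_1\to o_0$. A transition $i\to j$ has reward $h(i)-\gamma h(j)$, except that on quitting a penalty $P$ is subtracted with probability $\varepsilon$.

The rewards telescope. The return from state $i$ is $h(i)$, or $h(i)-\gamma^nP$ if the penalty occurs at step $n$. So (M) holds for large $H$, the unique optimal policy is to stay, and
$$\mathrm{gap}=\varepsilon P=(1-\kappa-o(1))\,g_0 .$$
Let $\pi$ be the policy that quits. We show that $\pi$ is the only greedy policy for $\eta_{\mathcal C}^\pi$.

*The law on the cycle.* Let $\nu=(\nu_k)$ be the component of $\eta^\pi_{\mathcal C}$ at $o_0$. It is stationary for the Markov chain that applies the following two maps in turn, each followed by clipping and random rounding:
$$k\mapsto k+p^\uparrow_k,\quad p_k^\uparrow=\frac12-\frac{k-m_-}H;\qquad\qquad k\mapsto k-p_k^\downarrow,\quad p_k^\downarrow=\frac12+\frac{k-m_--1/2}H .$$
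Let $0\le k\le\min(H/4,W/2)$. For large $H$, both coefficients lie in $(0,1)$ at all indices up to $k+2$. Both maps are increasing on the whole grid. It follows that the chain can cross the edge $\{k,k+1\}$ upwards only from $k$, and downwards only from $k+1$. Balancing the two flows gives
$$\frac{\nu_{k+1}}{\nu_k}=\frac{p_k^\uparrow(1-p_{k+1}^\downarrow)}{(1-p_{k+1}^\uparrow)\,p_{k+1}^\downarrow}.$$
For $k=O(\sigma)$, the logarithm of this ratio is $-8(k-m_-)/H+O(1/H)$. Summing, and using $\sigma^2\sim H/8$,
$$\nu_k=\nu_0\exp\Big(-\frac{(k-m_-)^2-m_-^2}{2\sigma^2}+o(1)\Big),$$
uniformly for bounded $k/\sigma$.

Let $Z\sim\nu$. By Proposition 1(ii) and Lemma 3, $(Z-m_-)/\sigma$ has second moment at most one, so these variables are tight and uniformly integrable. The last display shows that they converge in law to a standard Gaussian conditioned to exceed $-\mu_-$. Therefore
$$\mathbb E\big(\gamma^2(Z-m_-)-m_+\big)_+=u+o(\sigma). \tag{12}$$

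*Comparing the two actions.* Take the trajectory that starts with $(y,\text{stay})$ and then follows $\pi$, with the rounded returns of Proposition 1(ii). Its first states are $y,x,y,o_0$. Thus $\mathbb EZ_0$ and $\mathbb EZ_2$ are the values that $\eta^\pi_{\mathcal C}$ assigns to *stay* and *quit*. Let $I$ be the indicator of the penalty. Then $Z_3\sim\nu$ is independent of $I$, and
$$G_2=h(y)-IP,\qquad G_1=h(x)-\gamma IP,\qquad G_0=h(y)-\gamma^2IP .$$

For large $H$, we have $G_0,G_2\in[\lambda,W-\lambda]$ and $G_1\ge\lambda$. Clipping at an endpoint at distance at least $\lambda$ from $G_n$ moves the target by at most $(|D_{n+1}|-\lambda)_+$. By Lemma 3, this has expectation at most $\sigma^2/\lambda=o(\sigma)$. So all clipping in steps $0,1,2$ is negligible, except at the top atom in step 1. In particular, $\mathbb E|D_2-\gamma D_3|=o(\sigma)$.

On $\{I=0\}$, the loss at the top atom in step 1 is $(\gamma D_2-m_+)_+$. By (12), the expected loss is at least $(1-\varepsilon)u-o(\sigma)$. Since $|\mathbb ED_n|\le\sigma$ and $\gamma\to1$,
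$$\mathbb ED_0\le\mathbb ED_2-(1-\varepsilon)u+o(\sigma).$$
The true returns satisfy
$$\mathbb EG_0-\mathbb EG_2=(1-\gamma^2)\varepsilon P\le2\varepsilon W/H=u\varepsilon W/\Gamma .$$
Combining the two estimates,
$$\mathbb EZ_2-\mathbb EZ_0\ge u\Big(1-\varepsilon-\frac{\varepsilon W}\Gamma\Big)-o(\sigma)=\kappa u-o(\sigma),$$
which is positive for large $H$.

So $\pi$ is the only greedy policy for $\eta_{\mathcal C}^\pi$. Lemma 2(ii) shows that the MDP is bad, and gives the last assertion of the theorem. Letting $\kappa\downarrow0$ yields $\liminf g^*/g_0\ge1$. ∎

### B.8 Proof of Theorem 3

Normalise the grid so that $\Delta=1$ and $z_K=0$. For $\nu\in\mathcal P$, let $\chi(\nu)$ be the mean of
$$\Pi_{\mathcal C}(f_{-1/2,\gamma})_\#\,\Pi_{\mathcal C}(f_{\gamma/2,\gamma})_\#\nu .$$
Put $\nu_1=\delta_{-1}$ and $\nu_2=\frac14\delta_{-2}+\frac12\delta_{-1}+\frac14\delta_0$, which have the same mean.

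No clipping occurs for $\nu_1$, so $\chi(\nu_1)=-(1+\gamma^2)/2$. For $\nu_2$, the first projection lowers the mean by $\gamma/8$. The second can clip only the image of the atom $-2$. That atom has mass $\frac14(3\gamma/2-1)_+\le\gamma/8$, and its image is raised by at most $(2\gamma-3/2)_+\le\gamma/2$. Hence
$$\chi(\nu_2)\le\chi(\nu_1)-\gamma^2/8+\gamma^2/16<\chi(\nu_1).$$
Let $\bar\chi=(\chi(\nu_1)+\chi(\nu_2))/2$.

*The MDP.* Fix a small $\varepsilon>0$. There are three states $x,y,o$.

- State $o$ is absorbing, with reward zero.
- State $y$ leads to $x$ with reward $\gamma/2$.
- At $x$, action 1 leads to $o$ with reward $v=-(1-\varepsilon)+\varepsilon\bar\chi$.
- At $x$, action 2 leads to $y$ with reward $-1/2$, with probability $\varepsilon$. Otherwise it leads to $o$ with a reward uniform on $\{-3/2,-1/2\}$.

For small $\varepsilon$, returns from $x$ lie in $[-3/2,-1/2]$ and returns from $y$ lie in $[-\gamma,0]$. All returns are therefore in the support.

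Let $\pi^i$ be the policy that takes action $i$. As $\varepsilon\to0$, the component of $\eta_{\mathcal C}^{\pi^i}$ at $(x,i)$ tends to $\nu_i$. Under $\eta_{\mathcal C}^{\pi^i}$, the value of action 2 minus the value of action 1 is therefore
$$\varepsilon\big(\chi(\nu_i)-\bar\chi+o(1)\big).$$
For small $\varepsilon$, this is positive for $i=1$ and negative for $i=2$. So neither policy is greedy for its own fixed point.

The true advantage of action 2 under $\pi^1$ is
$$\varepsilon\big(-\tfrac12+\gamma^2(v+\tfrac12)-\bar\chi\big)=\varepsilon\big(\chi(\nu_1)-\bar\chi+o(1)\big)>0 .$$
Thus $\pi^1$ is not optimal, and $\pi^2$ is the unique optimal policy.

*The schedule.* Use stepsize $1/(t+2)$ at time $t$. Update the four pairs cyclically in consecutive blocks, one pair per block, with each block having total stepsize at least one. Then (2) holds.

Suppose that $\eta_t\to\eta_\infty$ on a run where $w_t\to0$ at every pair. By (4), a block moves the relevant component of $\bar\eta_t$ at least a fraction $1-e^{-1}$ of the way to a weighted average of its targets $\tau_t$. These averages must therefore converge to the corresponding component of $\eta_\infty$.

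Only the target at $y$ depends on the greedy policy. That policy is constant during each block for $y$, since the estimates at $x$ do not change and ties are broken in a fixed order. Some $\pi^i$ is used in infinitely many such blocks. Passing to the limit along them gives $\eta_\infty=\Pi_{\mathcal C}\mathcal T^{\pi^i}\eta_\infty$, with $\pi^i$ greedy for $\eta_\infty$. By Lemma 1, $\pi^i$ is then greedy for its own fixed point, which is a contradiction. ∎
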